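\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[mathscr]{eucal}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def \RR {\mathbb{R}}
\def \EE {\mathbb{E}}
\def \PP {\mathbb{P}}
\def \NC {\mathscr{NC}}
\def \cA {\mathscr{A}}
\def \cF {\mathscr{F}}
\def \cS {\mathscr{S}}
\def \cU {\mathscr{U}}
\def \cV {\mathscr{V}}
\DeclareMathOperator{\rel}{rel}

\begin{document}

\title{\bf\Large Asymptotically exact bounds on the number of variables of
monotone Boolean functions of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a $\{0,1\}$-valued $k$-additive normalized capacity, that is, a
nonconstant monotone Boolean function of degree at most $k$, depends on at most
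$(1+o(1))\binom{k-1}{\lfloor (k-1)/2\rfloor}$ variables as $k\to\infty$. The
monotone address function attains this bound. This proves a conjecture of
Wellens and gives the exact leading constant. For $k$-additive normalized
capacities whose values are multiples of $1/q$, with $q$ fixed, the maximum is
asymptotically $q$ times as large. For all $k$ and $q$ we also obtain the upper
bound $q2^{k-1}$, which is exact for $k\leqslant 3$. As a consequence, we find
asymptotically the degree of the polynomial that counts the $\{0,1\}$-valued
vertices of the polytope of $k$-additive normalized capacities.
\end{abstract}

\noindent {\bf Keywords:} M\"obius inverse, $k$-additive capacity, monotone
Boolean function, relevant variable

\noindent AMS Classification: 05D05, 06E30, 91A12

\section{Introduction}
A capacity on $n$ elements is described by exponentially many numbers. In
decision making one therefore often works with $k$-additive capacities
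\cite{gra97}, whose M\"obius inverse is supported by sets of at most $k$
elements. Grabisch and Miranda \cite{grmi15} determined the range of each
M\"obius coefficient of a normalized capacity. By their result, the largest
absolute value of a coefficient in the $k$-additive case is
\[
b_k=\binom{k-1}{\lfloor (k-1)/2\rfloor}.
\]
They also point to the main obstacle to a finer study of these capacities: for
$k>2$, the vertices of their polytope are unknown, and not all of them are
$\{0,1\}$-valued \cite{micogi06}. Grabisch and Labreuche \cite{grla22} later
proposed to fit models using only the $\{0,1\}$-valued vertices, and showed that
their number is polynomial in $n$. The degree of this polynomial is the largest
number of elements on which a $\{0,1\}$-valued $k$-additive capacity can depend.

The same number has been studied in complexity theory, since these capacities
are the nonconstant monotone Boolean functions of real degree at most $k$.
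Without monotonicity, Nisan and Szegedy \cite{nisz94} bounded the number of
variables by $k2^{k-1}$, and Chiarelli, Hatami and Saks \cite{chhasa20} showed
that the correct order is $2^k$. For monotone functions, the best upper bound
known to us is $1.325\cdot 2^k$, due to Wellens \cite{wel20}, who also obtained
$2^{k-2}+2$ under the stronger assumption that the function has a decision tree
of depth $k$. In the other direction, the monotone address function of Wegener
\cite{weg85} has $k-1+b_k$ variables, which is of order $2^k/\sqrt k$. Wellens
\cite[Section~5]{wel20} conjectured that this order cannot be exceeded.

We prove this conjecture, and show moreover that the maximum is $(1+o(1))b_k$.
Thus the bound of \cite{grmi15} on the size of the coefficients is also,
asymptotically, the bound on the number of variables. The proof applies to
capacities whose values are multiples of $1/q$, for any fixed $q$, and the
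maximum is then $(q+o(1))b_k$.

There are two main steps. The first is a sharp inequality for the weights
introduced in \cite{chhasa20}, which gives the bound $q2^{k-1}$ for all $k$ and
$q$. In the second, we set aside a small proportion of the elements so that the
others interact only in groups of bounded size. We then apply the inequality
along a random maximal chain of subsets of the elements set aside, in the spirit
of Lubell's proof of Sperner's theorem \cite{lub66}.

\section{Preliminaries}
Let $N$ be a set of $n$ elements. We often omit braces for singletons. A set
function $\xi:2^N\to\RR$ is \textit{monotone} if $\xi(A)\leqslant\xi(B)$
whenever $A\subseteq B$. A \textit{normalized capacity} is a monotone set
function $\mu$ with $\mu(\varnothing)=0$ and $\mu(N)=1$. The \textit{M\"obius
inverse} $m^\xi$ of $\xi$ is determined by
\begin{equation}\label{eq:mob}
\xi(A)=\sum_{F\subseteq A}m^\xi(F)\qquad(A\subseteq N).
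\end{equation}
A set $F$ is \textit{focal} if $m^\xi(F)\neq0$. The focal sets are the monomials
of the multilinear polynomial representing $\xi$. For $\xi\neq0$ and
$L\subseteq N$ we put
\[
\deg_L\xi=\max\{|F\cap L| : F\text{ focal}\},\qquad \deg\xi=\deg_N\xi .
\]
The normalized capacities of degree at most $k$ are called \textit{(at most)
$k$-additive}. They form a polytope $\NC^{\leqslant k}(N)$.

The \textit{derivative} of $\xi$ with respect to $i$ is the set function
$\Delta_i\xi(A)=\xi(A\cup i)-\xi(A\setminus i)$, defined for all $A\subseteq N$.
Its focal sets are the sets $F\setminus i$, where $F$ is focal for $\xi$ and
contains $i$. The element $i$ is \textit{relevant} if $\Delta_i\xi\neq0$, and
\textit{null} otherwise. We write $\rel(\xi)$ for the set of relevant elements,
which is the union of the focal sets. Two distinct elements are
\textit{neighbors} if some focal set contains both, so that $\rel(\Delta_i\xi)$
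is the set of neighbors of $i$. This defines the \textit{graph} of $\xi$. The
relevant elements of a family $\cA\subseteq 2^N$ are those of its indicator
function.

Let $H\subseteq N$. The \textit{minors} of $\xi$ obtained by \textit{fixing} $H$
are the set functions $\xi_Y(Z)=\xi(Y\cup Z)$ on $N\setminus H$, where
$Y\subseteq H$. We say that the elements of $Y$ are fixed as present and those
of $H\setminus Y$ as absent. By (\ref{eq:mob}),
\begin{equation}\label{eq:minor}
m^{\xi_Y}(S)=\sum_{T\subseteq Y}m^\xi(S\cup T)\qquad(S\subseteq N\setminus H).
\end{equation}
Hence every focal set of a minor has the form $F\setminus H$ with $F$ focal for
$\xi$. Also, an inclusion-maximal focal set of $\xi$ that is disjoint from $H$
is focal for every $\xi_Y$.

A \textit{$p$-random} subset contains each element independently with
probability $p$. Unless stated otherwise, $\PP$ and $\EE$ refer to $p=1/2$.
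Following \cite{chhasa20}, up to a factor $2$, we define the weights
\[
\omega(\xi)=\begin{cases}2^{-\deg\xi},&\text{if }\xi\neq0\\
0,&\text{if }\xi=0,\end{cases}
\qquad w_i(\xi)=\omega(\Delta_i\xi),\qquad W(\xi)=\sum_{i\in N}w_i(\xi).
\]
Part (i) of the next lemma comes from \cite{chhasa20}, and part (ii) is a
variant of the argument of \cite{nisz94}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For any set function $\xi$ and any $H\subseteq N$, we have
$\omega(\xi)\leqslant\EE_{Y\subseteq H}\,\omega(\xi_Y)$. In particular,
$\PP(\xi\neq0)\geqslant\omega(\xi)$.
\item[(ii)] Let $g\neq0$ be an integer-valued set function with
$\deg g\leqslant d$ and $\EE g^2\leqslant K2^{-d}$. Then
$|\rel(g)\cap J|\leqslant 2K\deg_Jg$ for every $J\subseteq N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By induction it suffices to treat $H=\{a\}$ and $\xi\neq0$. If both minors
are nonzero, their degrees are at most $\deg\xi$. If one is zero, then $\xi$ is
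the product of the other with the indicator of $a\in A$ or of $a\notin A$, and
this raises the degree by exactly one. The inequality holds in both cases. The
last assertion is the case $H=N$.

(ii) Consider the Fourier expansion $g(A)=\sum_S\hat g(S)(-1)^{|S\cap A|}$. A
coefficient $\hat g(S)$ vanishes unless $S$ lies in a focal set. By Parseval's
identity,
\[
\sum_{j\in J}\EE(\Delta_jg)^2=4\sum_S|S\cap J|\,\hat g(S)^2
\leqslant 4K2^{-d}\deg_Jg .
\]
If $j$ is relevant, $\Delta_jg$ is nonzero, integer-valued and of degree at most
$d-1$. By (i), its term on the left is at least $2^{1-d}$.
\end{proof}

We end with random chains. An \textit{edge} of $2^N$ in \textit{direction} $j$
is a pair $(Y,Y\cup j)$ with $j\notin Y$. A uniformly random maximal chain of
$2^N$ uses this edge with probability
\begin{equation}\label{eq:edge}
\frac{1}{n\binom{n-1}{|Y|}}=\int_0^1p^{|Y|}(1-p)^{n-1-|Y|}\,dp .
\end{equation}
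A \textit{visit} of the chain to a family $\cA$ is a maximal run of consecutive
sets of the chain that belong to $\cA$. We denote by $\pi(\cA)$ the expected
number of visits. We shall use the standard estimates
\begin{equation}\label{eq:binom}
\binom{t}{\lfloor t/2\rfloor}\leqslant\frac{2^t}{\sqrt{t+1}}\quad(t\geqslant0),
\qquad
\binom{t}{\lfloor t/2\rfloor}\geqslant\frac{2^t}{2\sqrt t}\quad(t\geqslant1).
\end{equation}
We also need the edge-isoperimetric inequality \cite{har64,har76}: if
$\PP(\cA)=\alpha>0$, then at least $|\cA|\log_2(1/\alpha)$ edges have exactly
one end in $\cA$.

\begin{lemma}\label{lem:chain}
Let $k\geqslant2$, $d=k-1$ and $\lambda,\sigma>0$. If $\cA$ has at most
$\sigma d$ relevant elements and $\PP(\cA)\geqslant\lambda2^{-d}$, then
\[
\frac1{\pi(\cA)}\leqslant\frac{4\sqrt\sigma}{\lambda}\,b_k+2^{d/2}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=\PP(\cA)$. The member of the chain at an independent, binomially
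distributed level is uniform, so $\pi(\cA)\geqslant\alpha$. We may therefore
assume $\alpha\leqslant2^{-d/2}$. Deleting null elements changes neither
$\alpha$ nor $\pi(\cA)$, so we may also assume $1\leqslant n\leqslant\sigma d$.
By (\ref{eq:edge}) and (\ref{eq:binom}), each edge is used with probability at
least $2^{1-n}/\sqrt n$. A visit accounts for at most two edges with exactly one
end in $\cA$. Hence
\[
\pi(\cA)\geqslant\frac{\alpha\log_2(1/\alpha)}{\sqrt n}
\geqslant\frac{\lambda2^{-d}\sqrt d}{2\sqrt\sigma}
\geqslant\frac{\lambda}{4\sqrt\sigma\,b_k}.\qedhere
\]
\end{proof}

\section{Bounds on the number of relevant elements}
For positive integers $k$ and $q$, let $R_q(k)$ be the supremum of
$|\rel(\mu)|$ over all $k$-additive normalized capacities $\mu$, on any finite
set, with values in $\{0,1/q,\ldots,1\}$. Our main result is the following.

\begin{theorem}\label{th:main}
For all positive integers $k$ and $q$,
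\begin{equation}\label{eq:all}
q(k-1+b_k)\leqslant R_q(k)\leqslant q\,2^{k-1}.
\end{equation}
For every fixed $q$,
\begin{equation}\label{eq:asym}
R_q(k)=(q+o(1))\binom{k-1}{\lfloor (k-1)/2\rfloor}\qquad(k\to\infty).
\end{equation}
\end{theorem}

The two sides of (\ref{eq:all}) agree for $k\leqslant3$, as
Table~\ref{tab:1} shows. By Stirling's formula, (\ref{eq:asym}) can be written
$R_q(k)\sim q2^k/\sqrt{2\pi k}$.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|rrrrrrrrrrrr|}\hline
$k$ & 1&2&3&4&5&6&7&8&9&10&11&12\\ \hline
$b_k$ & 1&1&2&3&6&10&20&35&70&126&252&462\\ \hline
lower bound & 1&2&4&6&10&15&26&42&78&135&262&473\\ \hline
upper bound & 1&2&4&8&16&32&64&128&256&512&1024&2048\\ \hline
\end{tabular}
\end{center}
\caption{The bounds on $R_q(k)/q$ given by (\ref{eq:all})}
\label{tab:1}
\end{table}

The upper bound in (\ref{eq:all}) comes from a stronger inequality, which will
also supply the leading constant in (\ref{eq:asym}).

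\begin{theorem}\label{th:weight}
Every monotone integer-valued set function $\xi$ on $N$ satisfies
\[
W(\xi)\leqslant\xi(N)-\xi(\varnothing).
\]
\end{theorem}

Equality holds for $\xi(A)=|A|$. For $\{0,1\}$-valued functions, the argument of
\cite{wel20} gives $W(\xi)\leqslant2.65$. From that paper we take the idea of
fixing a set that forces the value of the function.

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. We may assume that all
elements are relevant. Put $q=\xi(N)-\xi(\varnothing)$ and $w_i=w_i(\xi)$. Call
a set $S$ \textit{winning} if $\xi(S)>\xi(\varnothing)$, and \textit{blocking}
if $\xi(N\setminus S)<\xi(N)$. The induction hypothesis has the following
consequence.
\begin{quote}
$(*)$ A minor $\nu$ of $\xi$ on fewer than $n$ elements has
$W(\nu)\leqslant q$. If a winning set has been fixed as present, or a blocking
set as absent, then $W(\nu)\leqslant q-1$.
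\end{quote}

Let $\cF_i$ be the family of focal sets containing $i$. Suppose that
$\cF_a=\cF_u$ for some $a\neq u$, and let $\nu$ be the minor in which $u$ is
fixed as present. By (\ref{eq:minor}), $F\mapsto F\setminus u$ is a bijection
from the focal sets of $\xi$ to those of $\nu$. Hence $w_a(\nu)=w_a+w_u$, and
$w_i(\nu)\geqslant w_i$ for $i\neq a,u$. It follows that
$W(\xi)\leqslant W(\nu)\leqslant q$. From now on, we assume that the families
$\cF_i$ are distinct.

Let $s$ and $t$ be the least sizes of a winning and of a blocking set. Replacing
$\xi$ by $A\mapsto-\xi(N\setminus A)$ exchanges $s$ and $t$ and preserves $q$
and all the weights. We may therefore arrange that $s\leqslant t$ before making
the reduction above. For $i\in N$, consider the polynomial
\[
P_i(p)=\sum_{A\subseteq N\setminus i}\Delta_i\xi(A)\,p^{|A|}(1-p)^{n-1-|A|}
=\sum_Fm^{\Delta_i\xi}(F)\,p^{|F|}.
\]
It is positive on $(0,1)$ and has degree at most $\deg\Delta_i\xi$. If
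$A\subseteq N\setminus i$ and $\Delta_i\xi(A)>0$, then $A\cup i$ is winning and
$N\setminus A$ is blocking. So $p^{s-1}(1-p)^{t-1}$ divides $P_i$, and
\begin{equation}\label{eq:st}
w_i\leqslant2^{2-s-t}\qquad(i\in N).
\end{equation}

Take a winning set $S$ of size $s$, and choose $a\in S$ with $|\cF_a|$ minimal.
Let $\xi^0$ and $\xi^1$ be the minors in which $a$ is fixed as absent and as
present. If $u\in S\setminus a$, then $\cF_u\not\subseteq\cF_a$, so $u$ is
relevant for $\xi^0$. Consequently
\begin{equation}\label{eq:u}
w_u\leqslant\tfrac12w_u+\tfrac12w_u(\xi^0)\qquad(u\in S\setminus a).
\end{equation}
For the other elements, Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:avg}
w_i\leqslant\tfrac12w_i(\xi^0)+\tfrac12w_i(\xi^1)\qquad(i\notin S).
\end{equation}
Fixing $S\setminus a$ in $\xi^1$, we get
$\sum_{i\notin S}w_i(\xi^1)\leqslant q-2^{1-s}$ from Lemma~\ref{lem:basic}(i)
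and $(*)$. Since $W(\xi^0)\leqslant q$, we obtain
\begin{equation}\label{eq:excess}
W(\xi)-q\leqslant w_a+\frac12\sum_{u\in S\setminus a}w_u-2^{-s}.
\end{equation}
By (\ref{eq:st}), the right side is at most $2^{-s}\big((s+1)2^{1-t}-1\big)$.
This is nonpositive unless $s=t=1$ or $s=t=2$.

\medskip
\noindent\textit{Case $s=t=1$.} By (\ref{eq:excess}) we are done unless
$w_a=1$. In that event $\{a\}$ is the only focal set containing $a$, and
$W(\xi)=1+W(\xi^1)\leqslant q$ by $(*)$.

\medskip
\noindent\textit{Case $s=t=2$.} All weights are at most $1/4$. If some pair is
both winning and blocking, we fix it. Two of the four minors then have weight at
most $q-1$, so $W(\xi)\leqslant\frac14+\frac14+(q-\frac12)=q$. Assume that there
is no such pair.

Write $S=\{a,u\}$. By (\ref{eq:excess}) we are done unless $w_a=1/4$. In that
event $P_a$ is a constant multiple of $p(1-p)$, and so is not divisible by
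$(1-p)^2$. Hence $\Delta_a\xi(N\setminus\{a,v\})>0$ for some $v\neq a$. The pair
$\{a,v\}$ is blocking, and therefore $v\neq u$. We claim that
\begin{equation}\label{eq:v}
w_v\leqslant\tfrac18+\tfrac12w_v(\xi^1).
\end{equation}
If not, $w_v=1/4$ and $v$ is null for $\xi^1$. Then $\Delta_v\xi^0$ has degree
one. It is nonnegative, and it vanishes at $\varnothing$ because $s=2$. So there
is $z\notin\{a,v\}$ such that $\Delta_z\Delta_v\xi^0$ is a positive constant. We
deduce that
\[
\xi(\{a,z\})=\xi(\{a,z,v\})\geqslant\xi(\{z,v\})>\xi(\{z\})
\]
and
\[
\Delta_z\xi(N\setminus\{a,z\})>\Delta_z\xi(N\setminus\{a,z,v\})\geqslant0 .
\]
Thus $\{a,z\}$ is both winning and blocking. This contradiction proves
(\ref{eq:v}).

We now use (\ref{eq:u}) for $u$, (\ref{eq:v}) for $v$, and (\ref{eq:avg}) for
the elements other than $a,u,v$. This gives
\[
W(\xi)\leqslant\frac14+\frac18+\frac18
+\frac12\sum_{i\neq a,v}w_i(\xi^0)+\frac12\sum_{i\neq a,u}w_i(\xi^1).
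\]
Fix $v$ in $\xi^0$ and $u$ in $\xi^1$. By Lemma~\ref{lem:basic}(i) and $(*)$,
each of the two sums is at most $q-\frac12$. Hence $W(\xi)\leqslant q$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:all})]
For the upper bound, apply Theorem~\ref{th:weight} to $\xi=q\mu$. Every relevant
element has weight at least $2^{1-k}$.

For the lower bound we use the construction of \cite{weg85}. Take a set $D$ of
size $k-1$, put $h=\lfloor(k-1)/2\rfloor$, and add one new element $e_T$ for each
$T\subseteq D$ of size $h$. Define
\begin{equation}\label{eq:address}
\mu(A)=\begin{cases}
1,&\text{if }|A\cap D|>h,\text{ or if }|A\cap D|=h\text{ and }e_{A\cap D}\in A\\
0,&\text{otherwise.}\end{cases}
\end{equation}
This is a normalized capacity, and all its $k-1+b_k$ elements are relevant. A
focal set contains at most one element outside $D$, so $\mu$ is $k$-additive.
For general $q$, take the average of $q$ copies on disjoint sets.
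\end{proof}

\section{The asymptotically exact bound}
It remains to prove the upper bound in (\ref{eq:asym}). Throughout this section,
$q$ is fixed, $k\geqslant2$ and $d=k-1$. We consider a monotone set function
$\xi:2^N\to\{0,\ldots,q\}$ of degree at most $k$, all of whose elements are
relevant. We put
\[
g_i=\Delta_i\xi,\qquad K_i=2^d\,\EE g_i^2 .
\]
Since $g_i$ takes values in $\{0,\ldots,q\}$, and by Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:K}
q^{-2}K_i2^{-d}\leqslant\PP(g_i\neq0)\leqslant K_i2^{-d},\qquad
|\rel(g_i)|\leqslant2K_id .
\end{equation}

For a positive integer $r$, we say that $L\subseteq N$ is \textit{$r$-light} if
$\deg_L\xi\leqslant r$ and $K_i\leqslant r^6$ for all $i\in L$. Given such a set
and $i\in L$, let $N_i$ consist of $i$ and its neighbors in $L$. As
$\deg_Lg_i\leqslant r-1$, Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:light}
|N_i|\leqslant2r^7,\qquad|\rel(g_i)|\leqslant2r^6d\qquad(i\in L).
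\end{equation}
We first show that all but $O(b_k/r)$ elements lie in one $r$-light set. The
next lemma halves the degree at a small cost.

\begin{lemma}\label{lem:halve}
There is a constant $C$, depending only on $q$, with the following property. If
$1\leqslant r\leqslant2k$ and $\deg_{L_0}\xi\leqslant r$, then $L_0$ has an
$r$-light subset $L_1$ with $\deg_{L_1}\xi\leqslant r/2$ and
$|L_0\setminus L_1|\leqslant Cb_k/r$.
\end{lemma}
\begin{proof}
We start with an observation. Let $\eta\leqslant\eta'$ be monotone set functions
with values in $\{0,\ldots,q\}$. Then a maximal chain makes at most $q$ visits to
the family $\{\eta<\eta'\}$. Indeed, $\eta<q$ on this family, and $\eta$
increases strictly from one visit to the next, since $\eta=\eta'$ in between.

\medskip
\noindent\textit{Step 1: removing the elements with $K_i>r^6$.} Let
$\cS_i=\{A\subseteq N:g_i(A)\neq0\}$, and consider a maximal chain containing a
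set $A\in\cS_i$. If $i\notin A$, let $X$ be the last set of the chain with
$\xi(X)=\xi(A)$. Then $\xi(X\cup i)>\xi(X)$. If $i\in A$, let $X'$ be the first
such set. Then $\xi(X'\setminus i)<\xi(X')$. On a given chain, at most $q$ sets
$X$ and at most $q$ sets $X'$ arise in this way.

Given $X$, let $T=\{i\in L_0:\xi(X\cup i)>\xi(X)\}$, and let $P(p)$ be the mean
of $\xi(X\cup Z)$ for a $p$-random $Z\subseteq T$. This polynomial has degree at
most $r$ and maps $[0,1]$ into $[0,q]$. Markov's inequality for polynomials
\cite{che66} bounds its derivative on $[0,1]$ by $qr^2$, so
$|T|\leqslant P'(0)\leqslant qr^2$. The same argument applies to $X'$, with
$\xi(X'\setminus Z)$. Thus the chain meets $\cS_i$ for at most $2q^2r^2$
elements $i\in L_0$. By the observation,
\[
\sum_{i\in L_0}\pi(\cS_i)\leqslant2q^3r^2 .
\]
By (\ref{eq:K}), Lemma~\ref{lem:chain} applies to $\cS_i$ with
$\lambda=K_i/q^2$ and $\sigma=2K_i$. The number of $i\in L_0$ with $K_i>r^6$ is
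therefore at most
\begin{equation}\label{eq:loss1}
2q^3r^2\big(6q^2r^{-3}b_k+2^{d/2}\big).
\end{equation}
Remove these elements. The remaining set $L$ is $r$-light.

\medskip
\noindent\textit{Step 2: lowering the degree.} Put $H=N\setminus L$, and for
$i\in L$ let
\[
\cU_i=\{Y\subseteq H:\xi(Y\cup N_i)>\xi(Y)\}.
\]
Adding the elements of $N_i$ one at a time, we can write
$\xi(Y\cup N_i)-\xi(Y)=\sum_{u\in N_i}g_u(Y\cup Z_u)$ with sets $Z_u\subseteq L$
that do not depend on $Y$. By (\ref{eq:light}), $\cU_i$ has at most $4r^{13}d$
relevant elements.

Call $i,j\in L$ \textit{close} if some focal set meets both $N_i$ and $N_j$.
Then there are $u\in N_i$ and $v\in N_u$ with $j\in N_v$. So each element is
close to at most $8r^{21}$ elements, itself included.

Suppose that a maximal chain of $2^H$ meets $\cU_i$ for more than $8qr^{21}$
elements $i$. We can then choose $i_0,\ldots,i_q$, no two of them close, and sets
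$Y_0\subseteq\cdots\subseteq Y_q$ with $Y_\ell\in\cU_{i_\ell}$. Put
$T_\ell=\bigcup_{j<\ell}N_{i_j}$. No focal set meets both $T_\ell$ and
$N_{i_\ell}$, so (\ref{eq:mob}) gives
\[
\xi(Y_\ell\cup T_{\ell+1})-\xi(Y_\ell\cup T_\ell)
=\xi(Y_\ell\cup N_{i_\ell})-\xi(Y_\ell)\geqslant1
\qquad(0\leqslant\ell\leqslant q).
\]
Then $\xi$ increases $q+1$ times along an increasing sequence of sets, which is
impossible. Using the observation again, we obtain, for chains of $2^H$,
\[
\sum_{i\in L}\pi(\cU_i)\leqslant8q^2r^{21}.
\]

Now let $F$ be a focal set such that $S=F\cap L$ has more than $r/2$ elements,
and let $i\in S$. By (\ref{eq:minor}), $Y\mapsto m^{\xi_Y}(S)$ is a nonzero set
function on $H$ of degree at most $k-|S|$. Wherever it is nonzero, $i$ is
relevant for $\xi_Y$, that is, $g_i(Y\cup Z)>0$ for some $Z\subseteq L$. We may
take $Z\subseteq N_i$, and hence $Y\in\cU_i$. Lemma~\ref{lem:basic}(i) now gives
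$\PP(\cU_i)\geqslant2^{r/2-1}2^{-d}$. By Lemma~\ref{lem:chain} with
$\sigma=4r^{13}$, the number of elements $i$ arising in this way is at most
\begin{equation}\label{eq:loss2}
8q^2r^{21}\big(16r^72^{-r/2}b_k+2^{d/2}\big).
\end{equation}
Removing them leaves an $r$-light set $L_1$ with $\deg_{L_1}\xi\leqslant r/2$.

Finally, $r^{29}2^{-r/2}$ is bounded, and
$r^{22}2^{d/2}\leqslant(2k)^{22}2^{d/2}=O(b_k)$. So both (\ref{eq:loss1}) and
(\ref{eq:loss2}) are $O(b_k/r)$, with constants depending only on $q$.
\end{proof}

\begin{proposition}\label{prop:light}
For every integer $r$ with $1\leqslant r\leqslant k$, there is an $r$-light set
$L$ with $\deg_L\xi\leqslant r/2$ and $|N\setminus L|\leqslant2Cb_k/r$.
\end{proposition}
\begin{proof}
Choose $\ell\geqslant0$ with $k\leqslant2^\ell r\leqslant2k$. Starting from $N$,
apply Lemma~\ref{lem:halve} successively with the parameters
$2^\ell r,2^{\ell-1}r,\ldots,r$. At most
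$Cb_k\sum_{j\geqslant0}(2^jr)^{-1}$ elements are removed.
\end{proof}

For $r=1$ the set $L$ is empty. This already gives $n\leqslant2Cb_k$, the order
conjectured in \cite{wel20}. To find the constant, we show that for fixed $r$ an
$r$-light set has at most $(q+o(1))b_k$ elements.

Fix $r$ and an $r$-light set $L$, and put $H=N\setminus L$. In the rest of the
section, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. They may depend on $q$
and $r$, but are uniform in $\xi$, $L$ and $i\in L$.

For $i\in L$, let $D_i$ be the set of elements joined to $i$, in the graph of
$\xi$, by a path of length at most $3q$ lying in $L$. By (\ref{eq:light}),
$|D_i|=O(1)$. Let
\[
\cV_i=\{Y\subseteq H:\text{some element of $D_i$ is relevant for }\xi_Y\}.
\]
Whether $u\in L$ is relevant for $\xi_Y$ depends only on $Y\cap\rel(g_u)$. When
it is, $(g_u)_Y$ is nonzero on a proportion at least $2^{-r}$ of $2^L$, by
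Lemma~\ref{lem:basic}(i). So $u$ is relevant for $\xi_Y$ with probability at most
$2^r\PP(g_u\neq0)$. From (\ref{eq:K}) and (\ref{eq:light}) we get
\begin{equation}\label{eq:V}
\PP(\cV_i)=O(2^{-d}),\qquad|\rel(\cV_i)|=O(d).
\end{equation}

For an edge $(Y,Y\cup j)$ of $2^H$, put
\[
w_{ij}(Y)=\omega\big((\Delta_jg_i)_Y\big)
=\omega\big(\Delta_i\xi_{Y\cup j}-\Delta_i\xi_Y\big).
\]
We say that the edge \textit{pays} the amount $w_{ij}(Y)$ to $i$, unless both of
its ends lie in $\cV_i$, in which case it pays nothing to $i$. Let $c_i$ be the
expected total paid to $i$ by the edges of a random maximal chain of $2^H$. The
next two lemmas bound the sum of the $c_i$ from above and each $c_i$ from below.

\begin{lemma}\label{lem:upper}
We have $\sum_{i\in L}c_i\leqslant2q$.
\end{lemma}
\begin{proof}
We first check that if $i$ is relevant for a minor $\nu=\xi_Y$, its connected
component in the graph of $\nu$ lies in $D_i$. This graph is a subgraph of that
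of $\xi$. If the assertion failed, a shortest path in the component would
contain $q+1$ elements $v$ at mutual distances at least $3$. The sets
$\{v\}\cup\rel(\Delta_v\nu)$ are then disjoint. So there is a set $Z\subseteq L$
containing none of these elements, with $\Delta_v\nu(Z)\geqslant1$ for all of
them. Adding them to $Z$ one at a time raises $\nu$ by at least $q+1$, which is
impossible.

Consider an edge $(Y,Y')$ that pays a positive amount to $i$. Then $i$ is
relevant for one of $\xi_Y,\xi_{Y'}$, and every element of $D_i$ is null for the
other.

Take first the elements $i$ for which $i$ is relevant for $\xi_Y$. Each receives
$w_i(\xi_Y)$. Let $E$ be the union of their components in the graph of $\xi_Y$.
All elements of $E$ are null for $\xi_{Y'}$, and every focal set of $\xi_Y$ that
meets $E$ lies in $E$. Theorem~\ref{th:weight}, applied to the restriction of
$\xi_Y$ to $2^E$, bounds the total paid to these elements by
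\[
\xi(Y\cup E)-\xi(Y)\leqslant\xi(Y'\cup E)-\xi(Y)=\xi(Y')-\xi(Y).
\]
For the elements relevant for $\xi_{Y'}$, define $E'$ in the same way from the
graph of $\xi_{Y'}$. The total paid to them is at most
\begin{align*}
\xi(Y'\cup E')-\xi(Y')&=\xi(Y'\cup L)-\xi\big(Y'\cup(L\setminus E')\big)\\
&\leqslant\xi(Y'\cup L)-\xi\big(Y\cup(L\setminus E')\big)
=\xi(Y'\cup L)-\xi(Y\cup L).
\end{align*}
Along any maximal chain, each of the two bounds telescopes to at most $q$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $i\in L$, we have $c_i\geqslant(2-o(1))/b_k$.
\end{lemma}
\begin{proof}
Write $g=g_i$, $J=\rel(g)\cap H$ and $s=|J|$. Since
$2^{-|\rel(g)|}\leqslant\PP(g\neq0)\leqslant r^62^{-d}$, we deduce from
(\ref{eq:light}) that
\begin{equation}\label{eq:s}
d-O(1)\leqslant s\leqslant2r^6d .
\end{equation}

\noindent\textit{Step 1: each direction in $J$ carries weight $2^{1-d}$.} By
Lemma~\ref{lem:basic}(ii), every nonempty $J'\subseteq J$ has at least
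$|J'|/(2r^6)$ of its elements in a single focal set of $g$, which we may take
inclusion-maximal. Repeating this, we partition $J$ into $O(\log k)$ blocks, each
contained in a maximal focal set of $g$.

Consider a block $B$ and its maximal focal set $M$. Put $Q=M\cap H$, so that
$B\subseteq Q\subseteq J$ and $|Q|\leqslant d$. The \textit{fibers} of the block
are the families $\{X\cup Z:Z\subseteq Q\}$, where $X\subseteq H\setminus Q$.

For $j\in B$, the set $M\setminus j$ is a maximal focal set of $\Delta_jg$, and
it is disjoint from $H\setminus Q$. So every minor of $\Delta_jg$ obtained by
fixing $H\setminus Q$ is nonzero, of degree at most $d-1$. By
Lemma~\ref{lem:basic}(i), in every fiber the average of $w_{ij}$ over the edges
in direction $j$ is at least $2^{1-d}$. Divide $w_{ij}$ by this average and
multiply by $2^{1-d}$. We obtain a function $f_j$ on the subsets $Y$ of
$H\setminus j$ such that $0\leqslant f_j\leqslant w_{ij}$, with average exactly
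$2^{1-d}$ in every fiber. Like $w_{ij}$, it depends only on $Y\cap J$. In
particular,
\begin{equation}\label{eq:total}
\sum_{j\in J}\EE f_j=s\,2^{1-d}.
\end{equation}

\noindent\textit{Step 2: little of this weight is unpaid.} Let $\beta_j(Y)=1$ if
both $Y$ and $Y\cup j$ belong to $\cV_i$, and $\beta_j(Y)=0$ otherwise.

A nonempty family of $h$ sets spans edges in at most $h-1$ directions. Indeed,
choosing one edge in each direction gives a forest, because a cycle uses every
direction an even number of times. The mean number of members of $\cV_i$ in a
fiber of $B$ is $2^{|Q|}\PP(\cV_i)$, which is $O(1)$ by (\ref{eq:V}). So the
mean number of $j\in B$ for which $\beta_j$ is not identically zero on the fiber
is $O(1)$. As $f_j$ has average $2^{1-d}$ in every fiber, we get
$\sum_{j\in B}\EE(f_j\beta_j)=O(2^{-d})$. Summing over the blocks,
\begin{equation}\label{eq:unpaid}
\sum_{j\in J}\EE(f_j\beta_j)=O(2^{-d}\log k).
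\end{equation}

\noindent\textit{Step 3: passing to the random chain.} Put
$J^*=\rel(\cV_i)\setminus J$. By (\ref{eq:V}) and (\ref{eq:s}), $|J^*|=O(s)$. For
$j\in J$ and $Z\subseteq J\setminus j$, let $\gamma_p(j,Z)$ be the probability
that $\beta_j(Z\cup Z^*)=1$, where $Z^*$ is a $p$-random subset of $J^*$. By
(\ref{eq:edge}),
\begin{equation}\label{eq:ci}
c_i\geqslant\sum_{j\in J}\ \sum_{Z\subseteq J\setminus j}f_j(Z)
\int_0^1p^{|Z|}(1-p)^{s-1-|Z|}\big(1-\gamma_p(j,Z)\big)\,dp .
\end{equation}
Call $(j,Z)$ \textit{good} if $\gamma_{1/2}(j,Z)\leqslant k^{-1/2}$. By
(\ref{eq:unpaid}), the other pairs contribute $O(2^{-d}\sqrt k\log k)$ to
(\ref{eq:total}). Each $Z$ has probability $2^{1-s}$, so (\ref{eq:s}) gives
\begin{equation}\label{eq:good}
\sum_{(j,Z)\text{ good}}f_j(Z)\geqslant(1-o(1))\,s\,2^{s-d}.
\end{equation}

Fix $\theta>0$, on which the error terms may now also depend. Let $I$ be the
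interval $|p-\frac12|\leqslant\theta/\sqrt s$, which lies in $(0,1)$ for large
$k$. For $p\in I$, the density of the law of $Z^*$ with respect to the uniform
law has second moment
\[
\big(1+(2p-1)^2\big)^{|J^*|}\leqslant e^{4\theta^2|J^*|/s}=O(1).
\]
By the Cauchy--Schwarz inequality, $\gamma_p(j,Z)=O(k^{-1/4})$ for all good
pairs and all $p\in I$. Next, $I$ is invariant under $p\mapsto1-p$. The
inequality between the arithmetic and geometric means therefore gives, for
every $Z$,
\begin{align*}
\int_Ip^{|Z|}(1-p)^{s-1-|Z|}\,dp
&\geqslant\int_I\big(p(1-p)\big)^{(s-1)/2}dp
=\frac{2^{1-s}}{\sqrt s}\int_{-\theta}^{\theta}
\Big(1-\frac{4x^2}{s}\Big)^{(s-1)/2}dx\\
&=(1+o(1))\,\frac{2^{1-s}}{\sqrt s}\int_{-\theta}^{\theta}e^{-2x^2}dx .
\end{align*}
Keeping only the good pairs and $p\in I$ in (\ref{eq:ci}), and using
(\ref{eq:good}) and (\ref{eq:s}), we find
\[
c_i\geqslant(1-o(1))\,2^{1-d}\sqrt d\int_{-\theta}^{\theta}e^{-2x^2}dx .
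\]
The integral tends to $\sqrt{\pi/2}$ as $\theta\to\infty$, and
$b_k\sim2^d/\sqrt{\pi d/2}$. Since $\theta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of (\ref{eq:asym})]
Let $\mu$ attain $R_q(k)$, delete its null elements, and put $\xi=q\mu$. Fix $r$
and take $L$ from Proposition~\ref{prop:light}. Lemmas~\ref{lem:upper}
and~\ref{lem:lower} give $|L|\leqslant(q+o(1))b_k$. Hence
\[
\limsup_{k\to\infty}\frac{R_q(k)}{b_k}\leqslant q+\frac{2C}{r}.
\]
The constant $C$ does not depend on $r$, so we may let $r\to\infty$. The
matching lower bound is in (\ref{eq:all}).
\end{proof}

\section{Bounds for vertices and for decision trees}
We return to the two settings of the introduction. Every $\{0,1\}$-valued member
of $\NC^{\leqslant k}(N)$ is a vertex of this polytope, since it is a vertex of
the cube $[0,1]^{2^N}$.

\begin{corollary}\label{cor:vertices}
For each $k$, the number of $\{0,1\}$-valued vertices of $\NC^{\leqslant k}(N)$
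is a polynomial in $n$ of degree $R_1(k)$. This degree is at most $2^{k-1}$, and
equals $(1+o(1))b_k$ as $k\to\infty$.
\end{corollary}
\begin{proof}
Let $a_s$ be the number of $\{0,1\}$-valued $k$-additive normalized capacities
on $\{1,\ldots,s\}$ with no null element. Sorting the vertices by their set of
relevant elements, we see that their number is $\sum_sa_s\binom ns$. The largest
$s$ with $a_s\neq0$ is $R_1(k)$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{corollary}\label{cor:trees}
The largest number of relevant variables of a monotone Boolean function computed
by a decision tree of depth at most $k$ is $(1+o(1))b_k$ as $k\to\infty$.
\end{corollary}
\begin{proof}
Such a function is the sum of the indicators of the accepting paths of the tree.
Its degree is therefore at most $k$, and Theorem~\ref{th:main} gives the upper
bound. Conversely, the function (\ref{eq:address}) is computed by querying the
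$k-1$ elements of $D$ and then at most one more element.
\end{proof}

\begin{remark}
The conjecture in \cite{wel20} concerns three parameters: degree, decision tree
depth and sensitivity. The first two are covered above. The third follows from a
theorem of Tuza \cite{tuz85}: if $A_j,B_j$ are sets of size at most $s$, and
$A_j\cap B_\ell=\varnothing$ exactly when $j=\ell$, then
$|\bigcup_jA_j|=O(4^s/\sqrt s)$.

Indeed, for a nonconstant monotone Boolean function of sensitivity $s$, the
minimal winning and minimal blocking sets have at most $s$ elements, and each
winning set meets each blocking set. Cover the relevant elements by as few
minimal winning sets $A_j$ as possible. Each $A_j$ then has an element $v_j$
lying in no other. Choose a minimal blocking set $T_j$ inside the blocking set
$N\setminus(A_j\setminus v_j)$. Tuza's theorem applies with
$B_j=T_j\setminus v_j$.
\end{remark}

\begin{remark}
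All vertices of $\NC^{\leqslant k}(N)$ are rational, so (\ref{eq:all}) applies to
each of them. If a vertex has $s$ relevant elements, any common denominator of
its values is at least $s2^{1-k}$. Our proof of (\ref{eq:asym}) requires $q$ to
be fixed, and we do not know whether $R_q(k)/(qb_k)$ tends to $1$ uniformly in
$q$. Theorem~\ref{th:main} also leaves open the exact value of $R_q(k)$ for
$k\geqslant4$.
\end{remark}

\end{document}
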